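# The value of shared bits in cooperative planning from private simulations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents that search independently on noisy simulators can each find a near-optimal joint action and still act inconsistently. We study the fraction of the optimal value that such a team can guarantee when it shares $b$ bits. There are $N$ agents with $K$ actions each, the horizon is $H$, rewards are nonnegative, and the simulation budget is finite but arbitrarily large. Guarantees are worst-case over Markov decision processes with any number of states. For every $N$, $K$ and bit rate $b/H$, we determine the exponential rate of the best guarantee as $H$ grows. The rate is the same whether the bits are coin flips drawn in advance or messages broadcast at runtime by the agents and by a coach who knows the problem exactly. When $N$ and $H$ both grow and $b\le P=NH\log_2K$, the guarantee is $2^{-(\sqrt P-\sqrt b)^2+o(P)}$. With no shared bits it is exactly $K^{-(N-1)H}$. For $\varepsilon<1/16$, the shortest random seed that secures a fraction $1-\varepsilon$ has $(N-1)H\log_2K+\log_2(1/\varepsilon)+O(1)$ bits.**

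## I. Introduction

A convenient way to deploy a team of robots is to let each one search over joint actions and execute its own part of the result. Ma, Ouimet and Cortés [1] take this approach in cascading agent tree search (CATS). Their agents share a policy trained offline, which biases the search, and they exchange no intentions at runtime. The convergence analysis in [1] concerns a single search. The performance of the team also depends on whether separate searches select compatible actions, and accurate value estimates do not ensure this when several joint actions are nearly tied. This paper asks what the team as a whole can guarantee, and how much a shared bias, a random seed or a communication channel improves that guarantee.

*Literature review:* Agents holding identical exact models can coordinate through a lexicographic convention [2]. When their computations differ, practical methods exchange summaries of search trees [3] or train against noisy versions of the task [4]. Bubeck and Budzinski [5] identify a topological obstacle to silent coordination in two-player bandits and overcome it with shared randomness.

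The closest theory is that of replicable learning [6], which asks two runs with a common seed to return the same output. Fixed-point lower bounds for it were introduced in [7], [8], and the seed length needed for likely agreement is characterized in [7], [9]. The work [10] obtains short lists of candidate policies in tabular reinforcement learning by choosing lexicographically within a random tolerance. Our Theorem 6.5(ii), on long seeds, uses that rule and is the part of this paper nearest to these results. Our main theorem concerns shorter seeds, for which agreement is exponentially unlikely, and it also covers advice and communication.

The factor $K^{N-1}$ is known as the price of independent randomization for a team facing an adversary [11]; see also [12]. In information theory, Wyner's common information measures the shared randomness needed to simulate a prescribed joint distribution [13], [14]. Its relaxation [13], [15] and the related Rényi dependence measure of [17] both appear below, although our problem has neither an opposing player nor a prescribed distribution. We also use the soft-covering method [13], [16].

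*Statement of contributions:* We consider agents that learn the problem only through independent simulators with a finite budget. Performance is the worst-case fraction of the optimal value over finite-horizon problems with nonnegative rewards. The main result, Theorem 5.6, shows that for fixed $N$ and $K$ the best guarantee with $b=\lfloor RH\rfloor$ bits is $2^{-HE(R)+o(H)}$, where $E$ is given by a finite-dimensional optimization. The upper bound allows arbitrary preprocessing, observed actions, interactive broadcasts and a coach who knows the model. The matching planner is memoryless and silent, and its bits are coin flips.

Theorem 6.2 evaluates the exponent for large teams and long horizons, which gives the square-root law in the abstract. For example, dictating a quarter of a $P$-bit joint plan and guessing the rest succeeds with probability $2^{-3P/4}$. The same number of random bits secures a fraction $2^{-P/4+o(P)}$ of the optimal value. Theorems 5.5 and 6.5 treat the cases of no bits and of near-optimal play, for every $N$, $K$ and $H$.

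*Notation:* Logarithms are in base 2 unless written $\ln$, and $x_+=\max\{x,0\}$. We write $\mathrm{Ent}$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, relative entropy and total variation distance. A superscript $i$ denotes the coordinate or marginal of agent $i$.

## II. Preliminaries

This section fixes the planning model and defines the function $E$.

*Multi-agent Markov decision processes:* Fix $N,K\ge2$ and $H\ge1$. The joint action space is $\mathcal A=\mathbb Z_K^N$. Put
$$\ell=N\log K,\qquad P=H\ell,\qquad D=K^{(N-1)H}.$$
A Markov decision process (MDP) has a finite state space of any size, an initial state $s_1$, transition probabilities $\Pr_t(s'|s,a)$, and random team rewards in $[0,1]$ with means $r_t(s,a)$. A discount factor can be absorbed into $r_t$. Let $V_t^*$ and $Q_t^*$ be the optimal value functions, and let $V^*=V_1^*(s_1)$. The *gap* of a joint action is $\Gamma_t(s,a)=V_t^*(s)-Q_t^*(s,a)$.

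*Sparse sampling:* A simulator answers a query $(t,s,a)$ with an independent sample of the reward and next state. We use the following finite-horizon form of the guarantee in [18]. For every $\xi>0$ there is a tree search that, given $(t,s)$, returns estimates $\hat\Gamma(a)\ge0$ with $\min_a\hat\Gamma(a)=0$ such that
$$\max_a|\hat\Gamma(a)-\Gamma_t(s,a)|<\xi\tag{1}$$
with probability at least $1-\xi$. Its number of queries depends only on $N,K,H,\xi$. This follows from Hoeffding's inequality and a union bound over the sampled tree. We call estimates satisfying (1) *accurate*.

*Measures of dependence:* For a distribution $\nu$ on $\mathcal A$, let $\nu^\times$ be the product of its marginals. Its *total correlation* is
$$\mathrm{TC}(\nu)=\mathrm{KL}(\nu\|\nu^\times)=\sum_i\mathrm{Ent}(\nu^i)-\mathrm{Ent}(\nu).$$
This is also the minimum of $\mathrm{KL}(\nu\|x)$ over product distributions $x$. For $u>0$ and $R\ge0$, define
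$$\Phi(u)=\sup_\rho\min_\nu\big[\mathrm{TC}(\nu)+u\,\mathrm{KL}(\nu\|\rho)\big],\qquad E(R)=\sup_{u>0}\big[\Phi(u)-uR\big],\tag{2}$$
where $\rho$ and $\nu$ range over distributions on $\mathcal A$. The function $E$ takes values in $[0,\ell]$ and is a supremum of decreasing affine functions. It is therefore convex, nonincreasing and continuous on $[0,\infty)$.

Set $\theta=1/(1+u)$ and
$$\zeta_\theta(\rho)=\max_{x\text{ product}}\sum_ax(a)^\theta\rho(a)^{1-\theta}.$$
The Gibbs variational formula gives $-\log\sum_ax^\theta\rho^{1-\theta}=\min_\nu[\theta\,\mathrm{KL}(\nu\|x)+(1-\theta)\mathrm{KL}(\nu\|\rho)]$. Minimizing over $x$ yields
$$\Phi(u)=\sup_\rho\big[-\theta^{-1}\log\zeta_\theta(\rho)\big].\tag{3}$$
For example, let $\rho$ be uniform on the $K$ joint actions whose coordinates are all equal, and let $\theta=1/N$. Hölder's inequality gives $\zeta_\theta(\rho)\le K^{-(1-\theta)}$, so
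$$E(0)\ge\Phi(N-1)\ge(N-1)\log K.\tag{4}$$

## III. Problem statement

The agents know $N,K,H$ and their own indices, and they may agree on any algorithm before the MDP is chosen. Each has private coins and a private simulator. Simulator noise is independent across agents and cannot be controlled. Every team has a finite bound on its number of queries, which may be as large as desired. We compare two ways of sharing $b$ bits.

In a *seeded team*, all agents receive one uniformly random seed $j\in\{1,\dots,2^b\}$, independent of the MDP. At time $t$ an agent uses only $t$, the state $s_t$, the seed, and fresh private samples and coins.

In a *coached team*, the agents have unlimited memory and observe all past states and joint actions. A coach knows the MDP exactly and has its own coins, but does not see the agents' private samples or coins. Before each step, the coach and the agents may broadcast bits. The *public record* consists of all states, joint actions and bits so far. It is visible to everyone and determines whether another bit is sent and by whom, so silence carries no information. At most $b$ bits are sent along any record.

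Let $V$ be the expected total reward of a team. A number $\alpha\in[0,1]$ is *attainable* by a class of teams if, for every $\eta>0$, some team in the class satisfies
$$V\ge\alpha V^*-\eta\quad\text{in every MDP}.\tag{5}$$
Let $\alpha_{\rm seed}(b)$ and $\alpha_{\rm coach}(b)$ be the suprema of the attainable numbers for the two classes. A coach can broadcast a seed, so $\alpha_{\rm seed}(b)\le\alpha_{\rm coach}(b)$. Our goal is to determine both quantities.

Online CATS is a coached team with $b=0$, provided its informed policy is fixed before the MDP is chosen and the agents access rewards only by independent simulation. If the policy is instead trained on the MDP itself and stored in $b$ bits, CATS is a coached team whose coach speaks before the first step.

## IV. Planning with a shared seed

We describe two planners. The first works with short seeds, and the second gives sharper bounds for long ones.

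### A. Mixtures of weakly dependent distributions

The first planner spreads probability over the near-optimal joint actions and writes the result as a mixture. The seed selects a component, and the agents sample independently from its marginals. The following lemma supplies the mixtures.

**Lemma 4.1 (Decomposition):** For every $R\ge0$, each distribution $\lambda$ on $\mathcal A$ is a finite mixture $\sum_jp_j\nu_j$ with
$$\sum_jp_j\mathrm{KL}(\nu_j\|\lambda)\le R,\qquad\sum_jp_j\mathrm{TC}(\nu_j)\le E(R).$$

*Proof:* The first sum equals $\mathrm{Ent}(\lambda)-\sum_jp_j\mathrm{Ent}(\nu_j)$. We must therefore show that the compact convex hull of the points $(\nu,\mathrm{Ent}(\nu),\mathrm{TC}(\nu))$ meets
$$\{\lambda\}\times[\mathrm{Ent}(\lambda)-R,\infty)\times(-\infty,E(R)].$$
If it does not, strict separation gives $\gamma,u\ge0$ and $\varphi\in\mathbb R^{\mathcal A}$ with
$$\min_\nu\big[\gamma\,\mathrm{TC}(\nu)-u\,\mathrm{Ent}(\nu)-\langle\varphi,\nu\rangle\big]>\gamma E(R)-u\,\mathrm{Ent}(\lambda)+uR-\langle\varphi,\lambda\rangle.$$
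Both sides are continuous in $(\gamma,u)$. After perturbing and rescaling, we may assume $\gamma=1$ and $u>0$. Adding a constant to $\varphi$ preserves the inequality, so we may also assume $\varphi=u\log\rho$ for a distribution $\rho$. Then
$$\Phi(u)>E(R)+uR+u\,\mathrm{KL}(\lambda\|\rho),$$
which contradicts (2). ∎

*Remark 4.2 (Relation to common information):* No smaller constant than $E(R)$ works for all $\lambda$. Indeed, any mixture satisfying the first constraint has $\sum_jp_j\mathrm{TC}(\nu_j)+uR\ge\min_\nu[\mathrm{TC}(\nu)+u\,\mathrm{KL}(\nu\|\lambda)]$. Thus $E$ is the worst case, over $\lambda$, of the $N$-variable tradeoff that defines relaxed Wyner common information [13], [15]. □

### B. The mixture planner

Fix a rate $R\ge0$ and a tolerance $\delta>0$. Set $n=H|\mathcal A|$ and $m=8n$. For each nonzero $w\in\{0,\dots,n\}^{\mathcal A}$, let $\lambda_w$ be the distribution proportional to $w$, and fix a mixture from Lemma 4.1 with positive weights. Encode it as a step function $v\mapsto\nu_{w,v}$ on $[0,1]$, so that a uniform $v$ selects each component with its weight.

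A *codebook*, fixed in advance, assigns to each seed $j$ and time $t$ a symbol $(k_{j,t},v_{j,t})\in\{0,\dots,m-1\}\times[0,1]$.

**Algorithm 1:** Mixture planner for agent $i$, at time $t$, with seed $j$

1. Compute $\hat\Gamma$ at $(t,s_t)$ with accuracy parameter $\xi\le\delta/(2mn)$.
2. Set $\hat w(a)=\big\lfloor n(1-\hat\Gamma(a)/\delta)_++k_{j,t}/m\big\rfloor$ for each $a\in\mathcal A$.
3. Draw an action privately from the $i$-th marginal of $\nu_{\hat w,v_{j,t}}$.

The shift in step 2 makes the agents round to the same vector for most symbols. Section V-B shows that one codebook serves all MDPs.

### C. The threshold planner

The second planner adapts the rule of [10]. For $\beta\in\mathbb Z_K^{N-1}$, let $\hat\Gamma'(\beta)=\min_{a^N}\hat\Gamma(\beta,a^N)$. Given seed $j$, each agent finds the lexicographically first $\beta$ with $\hat\Gamma'(\beta)\le\delta j/2^b$. Agent $i<N$ plays $\beta^i$, and agent $N$ plays the first minimizer of its own $\hat\Gamma(\beta,\cdot)$.

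## V. The optimal guarantee with $b$ bits

The analysis has two parts. A fixed-point argument bounds every coached team, and a covering argument shows that the mixture planner has the same exponent.

### A. Upper bound for coached teams

Fix a coached team and $\kappa\in(0,1/2)$. For $z\in Z=[\kappa,1-\kappa]^{\mathcal A^H}$, let $M_z$ be the MDP whose state is the list of past joint actions. Rewards are zero until the last step, when the path $\tau\in\mathcal A^H$ earns a Bernoulli reward with mean $z_\tau$.

**Lemma 5.1 (Product form):** For each public record $h$ at which the agents act, there is a product distribution $x_z(\cdot|h)$ on $\mathcal A$ that is continuous in $z\in Z$. Whenever $h$ has positive probability in $M_z$, this distribution is the conditional law of the next joint action.

*Proof:* We use the rectangle property of protocols [19]. Represent an agent's private data by its coins and a finite table of reward samples, long enough to answer all its queries. Let $\Omega_i(h)$ be the set of data for which agent $i$ produces the bits and actions attributed to it in $h$. The record $h$ occurs exactly when each agent's data lie in $\Omega_i(h)$ and the coach's coins satisfy a corresponding condition. The agents' data therefore remain independent given $h$.

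The law of agent $i$'s action is its law conditional on $\Omega_i(h)$. The numerators and denominator of this conditional law are fixed nonnegative combinations of probabilities of sample tables. Each such probability is a polynomial in $z$ that is positive on $Z$. Hence the denominator either never vanishes or vanishes identically. In the latter case we use the uniform law. ∎

The coach may depend discontinuously on $z$, since its behavior does not enter $x_z(\cdot|h)$.

For a *tape* $y\in\{0,1\}^b$, consider the process that reads all broadcast bits successively from $y$ and draws joint actions from $x_z(\cdot|h)$. Let $\pi_z^y$ be the law of its path, which is continuous in $z$. In the actual run, let $h_t$ be the record just before action $a_t$, and put
$$X=\prod_{t=1}^Hx_z(a_t|h_t).$$
The broadcast bits, padded to length $b$, form a tape. Thus
$$X\le\max_y\pi_z^y(\tau).\tag{6}$$

The next lemma places the reward on the paths that the team covers least.

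**Lemma 5.2 (Fixed point):** Suppose the team satisfies (5). Let $\mu$ be a distribution on $\mathcal A^H$, and let $g_z:\mathcal A^H\to[0,\infty)$ be continuous in $z$. There are $z\in Z$, $c\ge0$ and $T\subseteq\operatorname{supp}\mu$ such that
$$g_z\ge c\mu\text{ everywhere},\qquad g_z\le(c+\kappa)\mu\text{ on }T,\qquad\mathbb P_z(\tau\in T)\ge\alpha-\eta-2\kappa.$$

*Proof:* For $\tau\in\operatorname{supp}\mu$, let $f_\tau(z)=g_z(\tau)/\mu(\tau)$, and let $c(z)=\min_\tau f_\tau(z)$. Define a continuous map $\Psi:Z\to Z$ by
$$\Psi(z)_\tau=\kappa+(1-2\kappa)\Big(1-\frac{f_\tau(z)-c(z)}{\kappa}\Big)_+$$
on the support of $\mu$, and by $\Psi(z)_\tau=\kappa$ elsewhere. Brouwer's theorem gives a fixed point $z$. Take $c=c(z)$ and $T=\{\tau\in\operatorname{supp}\mu:f_\tau(z)<c+\kappa\}$. The first two claims hold by construction.

A minimizer of $f_\tau(z)$ has $z_\tau=1-\kappa$, while $z_\tau=\kappa$ outside $T$. Hence $V^*=1-\kappa$ and $V\le\kappa+\mathbb P_z(\tau\in T)$. The third claim follows from (5). ∎

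**Theorem 5.3 (Limit on advice and communication):** For all $N,K\ge2$, $H\ge1$ and $b\ge0$,
$$\alpha_{\rm coach}(b)\le2^{-HE(b/H)}.$$

*Proof:* Take a team satisfying (5). Fix $u>0$ and a distribution $\rho$, and write $\theta=1/(1+u)$ and $\zeta=\zeta_\theta(\rho)$. Apply Lemma 5.2 with $\mu=\rho^{\otimes H}$ and $g_z=\max_y\pi_z^y$.

For each tape, summing successively over $a_H,\dots,a_1$ gives $\sum_\tau\pi_z^y(\tau)^\theta\mu(\tau)^{1-\theta}\le\zeta^H$. Since $g_z\ge c\mu$,
$$c^\theta\le\sum_\tau g_z(\tau)^\theta\mu(\tau)^{1-\theta}\le2^b\zeta^H.\tag{7}$$

In the actual run, the conditional mean of $(\rho(a_t)/x_z(a_t|h_t))^{1-\theta}$ given $h_t$ is at most $\zeta$. Hence $\mathbb E[(\mu(\tau)/X)^{1-\theta}]\le\zeta^H$. On $\{\tau\in T\}$, (6) gives $X\le(c+\kappa)\mu(\tau)$. Markov's inequality now yields
$$\alpha-\eta-2\kappa\le\mathbb P_z(\tau\in T)\le(c+\kappa)^{1-\theta}\zeta^H.$$
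Insert (7), then let $\kappa\to0$ and $\eta\to0$. Every attainable $\alpha$ satisfies $\alpha\le2^{ub}\zeta^{H/\theta}$. Optimizing over $\rho$ by (3), and then over $u$, proves the claim. ∎

### B. Matching guarantee for seeded teams

Call a seeded team *$(\delta,p)$-reliable* if, in every MDP, with probability at least $p$ all its joint actions have gap at most $\delta$. We require this even when the actual next states are drawn from an arbitrary kernel depending on past states and joint actions. The simulators and gaps still refer to the original MDP.

**Lemma 5.4 (From reliability to value):** If a $(\delta,p)$-reliable team with a $b$-bit seed exists for every $\delta>0$ and $p<\alpha$, then $\alpha_{\rm seed}(b)\ge\alpha$.

*Proof:* We apply a Doob transform to the transitions. Fix $\eta\in(0,1)$ and $\delta=\eta^2/H$. Along a trajectory, define
$$W_t=\eta+\sum_{t'<t}r_{t'}(s_{t'},a_{t'})+V_t^*(s_t),\qquad U_t=W_t-\Gamma_t(s_t,a_t).$$
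Both are at least $\eta$. By the Bellman equation, $\widetilde{\Pr}_t=\Pr_t(s_{t+1}|s_t,a_t)\,W_{t+1}/U_t$ is a history-dependent transition kernel for $t<H$. If $G$ is the sum of the mean rewards along the trajectory, then $U_H=\eta+G$, and so
$$(\eta+G)\prod_{t<H}{\Pr}_t=W_1\prod_{t\le H}\frac{U_t}{W_t}\prod_{t<H}\widetilde{\Pr}_t.$$
When all gaps are at most $\delta$, the middle product is at least $(1-\delta/\eta)^H\ge1-\eta$.

The probability of a trajectory is its product of transition probabilities times a factor that does not depend on the actual kernel. Multiply by that factor and sum over trajectories whose gaps are all at most $\delta$. Reliability gives $V+\eta\ge(1-\eta)pV^*$. Since $V^*\le H$, letting $\eta\to0$ and $p\to\alpha$ finishes the proof. ∎

**Theorem 5.5 (No shared bits):** For all $N,K\ge2$ and $H\ge1$,
$$\alpha_{\rm seed}(0)=\alpha_{\rm coach}(0)=K^{-(N-1)H}.$$

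*Proof:* The upper bound follows from Theorem 5.3 and (4). For the lower bound, let agents $1,\dots,N-1$ act uniformly at random, and let agent $N$ play its coordinate of a minimizer of $\hat\Gamma$. At each step the joint action has gap below $\xi$ with probability at least $(1-\xi)K^{1-N}$. Apply Lemma 5.4. ∎

Thus, without shared bits, no search rule or fixed bias improves in the worst case on a team in which only one agent searches. We now turn to general $b$.

**Theorem 5.6 (Optimal exponent):** Let $\Delta=30\ell\sqrt H$. For all $N,K\ge2$, $H\ge1$ and $b\ge0$,
$$2^{-HE((b-\Delta)_+/H)-\Delta}\le\alpha_{\rm seed}(b)\le\alpha_{\rm coach}(b)\le2^{-HE(b/H)}.\tag{8}$$
In particular, for fixed $N$, $K$ and $R\ge0$,
$$\lim_{H\to\infty}\frac{-\log\alpha_{\rm seed}(\lfloor RH\rfloor)}H=\lim_{H\to\infty}\frac{-\log\alpha_{\rm coach}(\lfloor RH\rfloor)}H=E(R).$$

*Proof:* The limits follow from (8) and the continuity of $E$, so only the first inequality remains. For $b<\Delta$ it follows from Theorem 5.5 and (4). Otherwise, use Algorithm 1 with $R=(b-\Delta)/H$, and put $\sigma=20\ell\sqrt H$.

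*Step 1: Rounding.* At a pair $(t,s)$, let
$$q(a)=n(1-\Gamma_t(s,a)/\delta)_+,\qquad w_k(a)=\lfloor q(a)+k/m\rfloor.$$
Call the shift $k$ *safe* if every $q(a)+k/m$ is at distance at least $1/(2m)$ from the integers. Each $a$ excludes at most one shift, so at most $|\mathcal A|$ shifts are unsafe. With a safe shift and accurate estimates, every agent computes $\hat w=w_k$.

Let $\rho_{t,s}$ be the distribution proportional to $\max_kw_k(a)$. It is supported on actions with gap below $\delta$. Each $w_k$ has total weight at least $n$ and is within 1 of this maximum in every coordinate. Therefore
$$\lambda_{w_k}\le(1+|\mathcal A|/n)\rho_{t,s}=(1+1/H)\rho_{t,s}.\tag{9}$$

*Step 2: An auxiliary process.* Consider a trajectory $\tau=(s_t,a_t)_{t\le H}$ and a symbol sequence $\omega=(k_t,v_t)_{t\le H}$. With $w=w_{k_t}$ computed at $(t,s_t)$, abbreviate $\lambda_t=\lambda_w$, $\nu_t=\nu_{w,v_t}$ and $\rho_t=\rho_{t,s_t}$. Call $(\tau,\omega)$ *good* if all shifts are safe, all $\nu_t(a_t)$ are positive, and
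$$\sum_t\log\frac{\nu_t(a_t)}{\lambda_t(a_t)}\le HR+\sigma,\qquad\sum_t\log\frac{\nu_t(a_t)}{\nu_t^\times(a_t)}\le HE(R)+\sigma.\tag{10}$$

Fix any history-dependent kernel $\widetilde{\Pr}$. Let $\mathbb Q$ be the law under which the symbols are independent and uniform, $a_t\sim\nu_t$, and the states follow $\widetilde{\Pr}$. By Lemma 4.1, the summands in (10) have conditional means at most $R$ and $E(R)$, respectively, given the past.

We next bound their second moments. For a distribution $p$ on $M\ge2$ points and $a\sim p$, we have $\mathbb P(\log(1/p(a))>\log M+x)\le2^{-x}$. Hence $\log(1/p(a))$ has $L^2$ norm at most $\log M+\sqrt2/\ln2\le3.05\log M$. Apply this to $\lambda_t$, to $\nu_t$, and to each marginal of $\nu_t$. Every summand in (10) is then a difference of two nonnegative variables with conditional $L^2$ norms at most $3.05\ell$. Its second moment is therefore at most $2(3.05\ell)^2\le25\ell^2$.

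By Chebyshev's inequality for the centered martingales, each inequality in (10) fails with probability at most $25\ell^2H/\sigma^2=1/16$. Some shift is unsafe with probability at most $H|\mathcal A|/m=1/8$. Thus
$$\mathbb Q(\text{good})\ge3/4.\tag{11}$$

*Step 3: One codebook for all MDPs.* For a trajectory with all $\rho_t(a_t)>0$, define
$$F_\tau(\omega)=\mathbf 1\{(\tau,\omega)\text{ good}\}\prod_t\frac{\nu_t(a_t)}{\rho_t(a_t)}.$$
By (9) and (10), $0\le F_\tau\le B:=e\,2^{HR+\sigma}$.

The function $F_\tau$ is determined by listing, for each $t$, the action $a_t$, the vectors $w_0,\dots,w_{m-1}$, and the set of safe shifts. The family $\mathcal F$ of functions arising from all MDPs, tolerances and trajectories is therefore finite, with
$$\ln|\mathcal F|\le H\big[\ln|\mathcal A|+m(\ln2+|\mathcal A|\ln(n+1))\big]\le17n^3.$$

Draw $\omega_1,\dots,\omega_{2^b}$ independently and uniformly. Since $e^{-x}\le1-x/2$ on $[0,1]$, each $F\in\mathcal F$ satisfies $\mathbb E_\omega e^{-F/B}\le e^{-\mathbb E_\omega F/(2B)}$. By Markov's inequality, the bound
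$$2^{-b}\sum_jF(\omega_j)\ge\tfrac12\mathbb E_\omega F-\tfrac18\tag{12}$$
fails with probability at most $\exp(-2^b/(8B))$. Moreover,
$$\frac{2^b}{8B}=\frac{2^{10\ell\sqrt H}}{8e}>17n^3,$$
because $\ell\ge2$ gives $\log(136e)+3\log H+3\ell\le(4.5+1.6+3)\ell\sqrt H$. A union bound shows that some choice of the $\omega_j$ satisfies (12) for all $F\in\mathcal F$. Use it as the codebook.

*Step 4: Reliability.* Given a safe shift, the team plays $a$ with probability at least $(1-\xi)^N\nu_t^\times(a)$. For a good pair, (10) gives
$$\prod_t\nu_t^\times(a_t)\ge2^{-HE(R)-\sigma}F_\tau(\omega)\prod_t\rho_t(a_t).$$
Let $\mu(\tau)=\prod_{t\le H}\rho_t(a_t)\prod_{t<H}\widetilde{\Pr}_t$. This is a probability distribution on trajectories whose gaps are all below $\delta$, and $\sum_\tau\mu(\tau)\mathbb E_\omega F_\tau=\mathbb Q(\text{good})$. By (11) and (12), the team follows such a trajectory with probability at least
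$$(1-\xi)^{NH}2^{-HE(R)-\sigma}\sum_\tau\mu(\tau)\,2^{-b}\sum_jF_\tau(\omega_j)\ge\tfrac14(1-\xi)^{NH}2^{-HE(R)-\sigma}.$$
Here $\delta$ and $\xi$ can be made arbitrarily small, and $\sigma+2\le\Delta$. Lemma 5.4 completes the proof. ∎

## VI. Explicit guarantees

In this section we evaluate the exponent for large teams and then locate the threshold for near-optimal play.

### A. Large teams

**Proposition 6.1 (Bounds on the exponent):** Let $d=3\log(NK)$. For all $R\ge0$,
$$(\sqrt\ell-\sqrt{R+d})_+^2-d\le E(R)\le(\sqrt\ell-\sqrt R)_+^2.$$

*Proof:* Since $\sup_{u>0}[u\ell/(1+u)-uR]=(\sqrt\ell-\sqrt R)_+^2$, it suffices to prove
$$\frac{u\ell}{1+u}-(1+u)d\le\Phi(u)\le\frac{u\ell}{1+u}.\tag{13}$$

For the upper bound, fix $\rho$ in (2). The choice $\nu=\rho$ costs at most $\ell-\mathrm{Ent}(\rho)$. A point mass at a mode of $\rho$ costs at most $u\,\mathrm{Ent}(\rho)$. The smaller of these is at most $u\ell/(1+u)$.

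For the lower bound, let $\theta=1/(1+u)$ and draw $M=\lceil2^{\theta\ell}\rceil$ independent uniform joint actions $c_1,\dots,c_M$. Given a product distribution $x$, round every entry of every marginal up to a multiple of $1/(NK)$, and let $\bar x$ be the resulting product function. There are at most $(NK+1)^{NK}$ such functions. Each takes values in $[0,1]$, and each rounded marginal has mass at most $1+1/N$.

Concavity gives $\mathbb E\,\bar x(c_1)^\theta\le e\,2^{-\theta\ell}$, so $S(\bar x)=\sum_j\bar x(c_j)^\theta$ has mean at most $2e$. Its terms are independent and lie in $[0,1]$, whence $\mathbb Ee^{S(\bar x)}\le e^{2e(e-1)}<e^{10}$. Summing over $\bar x$ shows that some choice of the $c_j$ satisfies
$$S(\bar x)\le10+NK\ln(NK+1)\le2^d\quad\text{for all }\bar x.$$
Let $\rho$ be the empirical distribution of these $c_j$. An integer multiplicity is at least its $(1-\theta)$-th power, so
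$$\zeta_\theta(\rho)\le M^{-(1-\theta)}2^d\le2^{d-\theta(1-\theta)\ell}.$$
Equation (3) gives the lower bound in (13). ∎

**Theorem 6.2 (Square-root law):** Let $\alpha$ be either $\alpha_{\rm seed}$ or $\alpha_{\rm coach}$. For all $N,K\ge2$, $H\ge1$ and $b\ge0$,
$$-\log\alpha(b)=(\sqrt P-\sqrt b)_+^2+O\Big(P\sqrt{\tfrac{\log N}N}+PH^{-1/4}\Big),$$
with an absolute implied constant.

*Proof:* Let $f(v)=(1-\sqrt v)_+^2$. Theorem 5.6 and Proposition 6.1 give
$$f\Big(\frac bP+\frac d\ell\Big)-\frac d\ell\le\frac{-\log\alpha(b)}P\le f\Big(\frac{(b-\Delta)_+}P\Big)+\frac\Delta P.$$
Now use $|f(v)-f(v')|\le2\sqrt{|v-v'|}$, together with $d/\ell\le6(\log N)/N$ and $\Delta/P=30/\sqrt H$. ∎

*Remark 6.3 (Exact values for finite teams):* Suppose $K\ge N$ is a prime power, and let $\theta=k/N$ for an integer $1\le k<N$. Then $E(\theta^2\ell)=(1-\theta)^2\ell$ exactly. To see this, take $\rho$ uniform on a Reed–Solomon code with $K^k$ words, in which any $k$ coordinates determine the word. Hölder's inequality over the $N$ cyclic intervals of $k$ coordinates shows that $x(a)^\theta$ sums to at most 1 over the code. By (3), the upper bound in (13) is attained at $u=1/\theta-1$. □

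### B. Near-optimal play

Let $C=\{a\in\mathcal A:\sum_ia^i=0\}$. Two distinct elements of $C$ differ in at least two coordinates, and $|C^H|=D$. The next lemma says that a team can stay in $C$ only by acting almost deterministically given the public record.

**Lemma 6.4 (Cost of private randomization):** In the actual run of a coached team in $M_z$, and also in the process driven by any fixed tape,
$$\mathbb E\big[\mathbf 1\{\tau\in C^H\}(1-X)\big]\le2\,\mathbb P(\tau\notin C^H).$$

*Proof:* Draw $a,a'$ independently from a product distribution $x$. Form a hybrid by taking each coordinate from $a$ or $a'$ according to a fair coin. The hybrid has law $x$. If $a$ and $a'$ differ in coordinate $i$, reversing coin $i$ changes exactly one coordinate of the hybrid, so at most one of the two outcomes is in $C$. Thus
$$\mathbb E[1-x(a)]=\mathbb P(a\ne a')\le2x(\mathcal A\setminus C).$$
Next,
$$\mathbf 1\{\tau\in C^H\}(1-X)\le\sum_t\mathbf 1\{a_1,\dots,a_{t-1}\in C\}\big(1-x_z(a_t|h_t)\big).$$
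The mean of the $t$-th term is at most twice the probability of first leaving $C$ at time $t$. Summing over $t$ proves the claim. ∎

**Theorem 6.5 (Threshold for near-optimality):** For all $N,K\ge2$, $H\ge1$ and $b\ge0$, with $D=K^{(N-1)H}$:

(i) if $2^b<D$, then $\alpha_{\rm coach}(b)\le4/5$;

(ii) $\displaystyle\frac1{16}\min\Big\{1,\frac{D-1}{2^b}\Big\}\le1-\alpha_{\rm seed}(b)\le\frac{2D}{2^b}$.

Consequently, for $0<\varepsilon<1/16$, the least $b$ with $\alpha_{\rm seed}(b)\ge1-\varepsilon$ lies between $\log(D/\varepsilon)-5$ and $\log(D/\varepsilon)+2$.

*Proof:* Write $L=2^b$.

*Part (i).* Apply Lemma 5.2 with $\mu$ uniform on $C^H$ and $g_z=\max_y\pi_z^y$. Each tape gives probability above $1/2$ to at most one path. Since $L<D$, some path in $C^H$ has $g_z\le1/2$, so $c/D\le1/2$. By (6), $X\le1/2+\kappa$ whenever $\tau\in T$. Lemma 6.4 gives
$$(1/2-\kappa)\,\mathbb P_z(\tau\in T)\le2\big(1-\mathbb P_z(\tau\in T)\big).$$
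Letting $\kappa,\eta\to0$ yields $\alpha\le4/5$.

*Lower bound in (ii).* Let $J=\min\{L,D-1\}$. Let $\mu$ give mass $1/(2L)$ to each of $J$ paths in $C^H$ and the remaining mass to one further path in $C^H$. The path of a seeded team has law $g_z=L^{-1}\sum_y\pi_z^y$, which is continuous in $z$. Apply Lemma 5.2 to this $g_z$. We obtain
$$c\ge\alpha-\eta-3\kappa,\qquad g_z(C^H)\ge c,\qquad\mathrm{TV}(g_z,\mu)\le1-c.$$

For each $y$, let $v_y=\pi_z^y(C^H)$. Let $\tau_y$ be a most likely path in $C^H$ under $\pi_z^y$, and let $p_y$ be its probability. Lemma 6.4 gives $v_y(1-p_y)\le2(1-v_y)$, hence $1-p_y\le3(1-v_y)$. The empirical distribution $\hat\mu$ of the $L$ paths $\tau_y$ therefore satisfies $\mathrm{TV}(\hat\mu,g_z)\le3(1-c)$.

All atoms of $\hat\mu$ are multiples of $1/L$, so $\mathrm{TV}(\hat\mu,\mu)\ge J/(4L)$. The triangle inequality gives $1-c\ge J/(16L)$. Let $\kappa,\eta\to0$.

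*Upper bound in (ii).* Use the threshold planner with $\xi\le\delta/(2L)$. Call seed $j$ *safe* at $(t,s)$ if $\delta j/L$ is at distance at least $\delta/(2L)$ from $\min_{a^N}\Gamma_t(s,(\beta,a^N))$ for every $\beta$. At most $K^{N-1}$ seeds are unsafe. With a safe seed and accurate estimates, all agents select the same $\beta$, and the joint action has gap at most $2\delta$.

Set $D_{H+1}=0$ and $D_t=K^{N-1}(1+D_{t+1})$, so that $D_1\le2D$. Fix any history-dependent kernel and any history ending in $s_t$. Let $p_t(j)$ be the probability that the team, continuing with seed $j$, has all remaining gaps at most $2\delta$. We claim that every set $\Sigma$ of seeds satisfies
$$\sum_{j\in\Sigma}p_t(j)\ge(1-\xi)^{N(H-t+1)}(|\Sigma|-D_t)_+.$$

This is immediate for $t=H+1$. For the backward step, use the same estimates for every seed, which is possible because the searches do not depend on it. All estimates are accurate with probability at least $(1-\xi)^N$. On that event, discard the unsafe seeds and split the rest into groups $\Sigma_\beta$ according to the selected $\beta$. Seeds in one group produce the same joint action, and hence the same law of the next history. The induction hypothesis applies to each group, and
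$$\sum_\beta(|\Sigma_\beta|-D_{t+1})_+\ge\big(|\Sigma|-K^{N-1}-K^{N-1}D_{t+1}\big)_+=(|\Sigma|-D_t)_+.$$
This proves the claim. Taking all seeds at $t=1$ shows that the team is $(2\delta,p)$-reliable with $p=(1-\xi)^{NH}(1-2D/L)_+$. Lemma 5.4 gives the bound.

The final assertion follows from (ii) and $D-1\ge D/2$. ∎

*Remark 6.6 (Scope):* The impossibility results are worst-case statements. Their hard MDPs depend on the team, may contain very close ties, and have exponentially many states. They rely on independent simulator noise, since agents with identical exact models need no shared bits [2]. The planners use query budgets that are independent of the number of states but very large, and we make no claim of computational efficiency. Because of the term $\Delta$, the lower bound in (8) is informative only for long horizons. □

## VII. Conclusions

For agents that plan from independent noisy simulations, we have determined the worst-case exponent of team performance at every rate of shared bits. In this exponent, a bias trained on the problem and runtime communication are worth no more than a random seed of the same length. With no bits, independent search has the same guarantee as random play by all but one agent. Exceeding four fifths of the optimal value requires as many bits as it takes to write down the actions of all but one agent, and a random seed that is $\log(1/\varepsilon)+O(1)$ bits longer secures a fraction $1-\varepsilon$. It remains open whether the $\sqrt H$ term in Theorem 5.6 is necessary, and how the exponent changes when agents interact through a sparse graph.
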